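# Beyond the Linear Phase: Deep Networks Learn Polynomials of Increasing Degree for a Time Nearly Linear in Their Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation for the success of large neural networks is that gradient descent fits simple functions first and adds complexity gradually. Hu, Xiao, Adlam and Pennington proved the first step of this picture: a two-layer network begins by learning a linear function. We treat the later steps, for fully-connected networks of any fixed depth with all layers trained. For $n$ nearly orthogonal inputs in dimension $d$, arbitrary labels, and a class of smooth activations that includes tanh and erf, a network of width $m$ stays within $d^{o(1)}\sqrt{T/m}$ of its infinite-width limit up to training time $T\le n$. Earlier guarantees for general labels need $m\gg T^2$ or more, and we show that linear dependence on $T$ is optimal. Consequently, on spherical data, a network of width slightly above $d^k$ learns the best polynomials of degrees $1,\dots,k$ in turn. The main tool is a bound on the curvature of the network in the norm of its own kernel, valid for weights that depend on the initialization in a symmetric and Lipschitz way.

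## 1 Introduction

Neural networks can fit random labels (Zhang et al., 2017), yet the same networks generalize when the labels have structure. One proposed explanation is dynamical: gradient descent (GD) visits functions in order of increasing complexity, so it meets a simple fit before a complicated one. Nakkiran et al. (2019) gave experimental evidence for this. Hu et al. (2020) proved that the first function learned by a two-layer network on high-dimensional data is essentially linear. They needed width only slightly above $d$ when the first layer is trained, or $d^2$ when both are. They left two questions open: does the result extend to deeper networks, and what happens after the linear phase?

At infinite width, training is governed by the Neural Tangent Kernel (NTK), and both questions have known answers. On spherical data, the degree-$k$ part of the target is learned around time $d^k$, where time means step size times number of steps. The difficulty is to show that a network of moderate width behaves this way for so long. The existing comparisons with the kernel, for general labels, lose control by time $\sqrt m$.

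We prove that the comparison holds until time nearly $m$, at every fixed depth, on the training set and on new inputs. The width may be far smaller than the sample size. This gives the whole sequence of polynomial phases, with width $d^{k+\alpha}$ sufficient for degree $k$, for any $\alpha>0$. In particular, it gives the linear phase of deep tanh and erf networks at width $d^{1+\alpha}$. We also show that width of order $T$ is necessary for the comparison.

The usual analysis bounds the Hessian of the network throughout a ball around the initialization, and that information alone cannot reach beyond time $\sqrt m$. We use two further properties of GD: it treats all neurons of a layer alike, and it depends on the initialization in a Lipschitz way. Together they prevent the residual from aligning with individual neurons.

**Related work.** The polynomial staircase for kernels is due to Ghorbani et al. (2021), and its version in training time to Ghosh et al. (2022). Cao et al. (2021) transferred such spectral bias to very wide two-layer networks. For deep networks, Bowman and Montúfar (2022) learn the eigenfunctions with eigenvalue at least $1/T$ at width $\tilde O(T^8)$. Zhou et al. (2026) bound the squared distance to the infinite-width dynamics by $\tilde O(dT^4/m)$, where we obtain $d^{o(1)}T/m$.

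Improving on Chizat et al. (2019), Boix-Adserà and Littwin (2023) bound the distance between a model and its own linearization by $O(T/\sqrt m)$ when the Hessian is $O(1/\sqrt m)$. They also show that this is tight for general models. Nguyen and Mücke (2023) obtain width linear in $T$ for two-layer networks when the target has bounded kernel norm, whereas a normalized harmonic of degree $k$ has kernel norm of order $d^{k/2}$. These comparison theorems do not need our near-orthogonality assumption. Incremental learning in feature-learning regimes has a different mechanism (Abbe et al., 2023; Berthier et al., 2024).

Our proof borrows several tools. Comparing kernels relative to a regularized kernel is standard for random features (Rudi and Rosasco, 2017; see also Montanari and Zhong, 2022). Derivatives of wide networks were bounded by Liu et al. (2020) and Huang and Yau (2020), and organized by diagrams by Dyer and Gur-Ari (2020). We also use the graph bound of Mingo and Speicher (2012), a matrix Poincaré inequality (Pisier, 1986; compare Huang and Tropp, 2021), and the partition basis for permutation-invariant tensors (as in Maron et al., 2019).

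**Paper organization.** Section 2 fixes notation. Section 3 states the main theorem, sketches its proof and derives the phases of learning. Section 4 gives lower bounds, and Section 5 concludes. The appendices contain all proofs.

## 2 Preliminaries

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Let $X$ be the set of $n$ training inputs. For a function $v$ and a scalar- or tensor-valued function $U$ on $X$, write
$$\langle v,U\rangle=\frac1n\sum_{x\in X}v(x)U(x),\qquad \|v\|_n^2=\langle v,v\rangle .$$
The $L^2$ norm under a distribution $\mathcal D$ is $\|\cdot\|_{\mathcal D}$.

The dimension $d$ is large, and $\lesssim$ hides constants independent of it. An event has *overwhelming probability* if it fails with probability $O(d^{-C})$ for every $C$. For a random variable $Y$ and a deterministic $b>0$, we write $Y\prec b$, or $Y=O_\prec(b)$, if
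$$(\mathbb E|Y|^p)^{1/p}\le C_{p,\delta}\,d^\delta\, b\qquad\text{for all }p\ge1,\ \delta>0 .$$
This implies $|Y|\le d^\delta b$ with overwhelming probability for each $\delta>0$. Such bounds can be added, multiplied and integrated, and they survive maxima over $d^{O(1)}$ variables.

**Recap of the NTK (Jacot et al., 2018).** The NTK of a model $f(x;\theta)$ is $K_\theta(x,x')=\nabla f(x;\theta)^\top\nabla f(x';\theta)$, where $\nabla$ always refers to $\theta$. We regard kernels as operators on functions on $X$, through $(K_\theta v)(x)=\langle v,K_\theta(x,\cdot)\rangle$. With $F_v(\theta)=\langle v,f(\cdot;\theta)\rangle$,
$$\langle v,K_\theta w\rangle=\nabla F_v^\top\nabla F_w .$$
If $r$ is the residual, the gradient of the square loss is $\nabla F_r$, and a GD step of size $\eta$ changes $r$ by $-\eta K_\theta r$ to first order.

## 3 Deep Fully-Connected Networks

Consider a network with $L\ge1$ hidden layers of width $m$, acting on unit vectors $x\in\mathbb R^d$:
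$$u^0=x,\qquad z^\ell=W^\ell u^{\ell-1},\qquad u^\ell=\phi_\ell(z^\ell)/\sqrt m,\qquad f(x;\theta)=a^\top u^L .$$
The parameters $\theta=(W^1,\dots,W^L,a)\in\mathbb R^P$ start at $\theta_0\sim\mathcal N(0,I)$. As in the deep-network experiments of Hu et al. (2020), we subtract the initial output. All layers are trained by GD with step size $\eta$ on
$$\tfrac12\|f(\cdot;\theta)-f(\cdot;\theta_0)-y\|_n^2,$$
and the predictor after $t$ steps is $f_t=f(\cdot;\theta_t)-f(\cdot;\theta_0)$.

To describe the infinite-width limit, put $q_0(\rho)=\rho$. Let $(\zeta,\zeta')$ be centered Gaussian with variances $q_{\ell-1}(1)$ and covariance $q_{\ell-1}(\rho)$, and define
$$q_\ell(\rho)=\mathbb E\,\phi_\ell(\zeta)\phi_\ell(\zeta'),\qquad \dot q_\ell(\rho)=\mathbb E\,\phi'_\ell(\zeta)\phi'_\ell(\zeta'),\qquad \kappa^{(\ell)}=q_\ell\prod_{j=\ell+1}^L\dot q_j .$$
By Hermite expansion these functions have nonnegative Taylor coefficients. The limiting NTK is $K(x,x')=\kappa(x^\top x')$ with $\kappa=\sum_{\ell=0}^L\kappa^{(\ell)}$. The limiting predictor is given by
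$$f^\infty_0=0,\qquad f^\infty_{t+1}(x)=f^\infty_t(x)-\eta\,\langle f_t^\infty-y,K(x,\cdot)\rangle .$$

**Assumption 3.1 (inputs).** For a constant $\gamma>0$, the training inputs are unit vectors with $|x_i^\top x_j|\le d^{-\gamma}$ for all $i\ne j$.

Call a distribution on the sphere *incoherent* if two independent samples satisfy this inequality with overwhelming probability. The subgaussian distributions of Hu et al. (2020), normalized to unit length, are incoherent for every $\gamma<1/2$.

**Assumption 3.2 (activations).** Each $\phi_\ell$ is smooth, and each of its derivatives of order at least one is bounded. For $1\le\ell<L$ it is centered, meaning that $q_\ell(0)=0$. Moreover, either

(i) all Taylor coefficients of $q_L$ are positive, or

(ii) all $\phi_\ell$ are odd, and all odd Taylor coefficients of $q_L$ are positive.

Any activation can be centered by subtracting a constant. Tanh and erf satisfy (ii) as they are: their derivatives have positive Fourier transforms, so no odd Hermite coefficient vanishes. Similarly, softplus has nonzero Hermite coefficients in degree one and in all even degrees. By composition it satisfies (i) for $L\ge2$, once it is centered in the first $L-1$ layers.

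Throughout, $L$, the activations and $\gamma$ are fixed, we have $n,m,1/\eta\le d^{O(1)}$, and $\eta\le\min\{1,1/(2\kappa(1))\}$.

### 3.1 Agreement with the Infinite-Width Dynamics

**Theorem 3.1 (main theorem).** *Fix $\alpha,\delta>0$. Suppose that Assumptions 3.1 and 3.2 hold, that $1\le T\le n$, and that*
$$m\ge T d^{\alpha}.$$
*Fix any labels with $\|y\|_n\le1$. With overwhelming probability, for all $t\le T/\eta$ simultaneously,*
$$\|f_t-f_t^\infty\|_n\le d^\delta\sqrt{T/m}\;\|y\|_n .$$
*If the inputs are i.i.d. from an incoherent distribution $\mathcal D$ and the data are independent of $\theta_0$, the same bound holds for $\|f_t-f^\infty_t\|_{\mathcal D}$.*

No regularity of the labels is assumed, so the training loss may stay of order one for the entire period.

#### 3.1.1 Proof Sketch of Theorem 3.1

The nonlinearity of the dynamics is governed by $\nabla^2F_r$. The standard bound on it is $\|r\|_n/\sqrt m$, which accumulates to $T/\sqrt m$. We work with the norms
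$$\|v\|_+^2=\langle v,Kv\rangle+\frac{\|v\|_n^2}{T},\qquad \|B\|_{\rm rel}=\sup_{v,w}\frac{|\langle v,Bw\rangle|}{\|v\|_+\|w\|_+}.$$
The loss can only decrease by a constant, which suggests $\eta\sum_t\|r_t\|_+^2\lesssim1$. A Hessian bound of $\|r\|_+/\sqrt m$ would therefore accumulate only to $\sqrt{T/m}$. One cannot expect such a bound for a residual tailored to a single neuron. The following definitions exclude this possibility.

Let $D$ denote the derivative with respect to $\theta_0$, and let $\mathfrak S$ be the group that permutes the neurons within each layer.

- A map $\theta=\theta_0+\Delta(\theta_0)$ is *admissible* if it commutes with $\mathfrak S$, $\|\Delta\|\prec\sqrt T$ and $\|D\Delta\|\prec1$.
- A map $w(\theta_0)\in\mathbb R^X$ is a *test function of size $b$* if it is invariant under $\mathfrak S$, $\mathbb E\|w\|_+\prec b$ and $\|Dw\|\prec b$. The last norm is the operator norm into $\|\cdot\|_n$.

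For example, a deterministic $v$ is a test function of size $\|v\|_+$.

**Proposition 3.2.** *In the setting of Theorem 3.1, let $\theta$ be admissible and let $w$ be a test function of size $b$. Then, with $w$ held fixed under $\nabla$,*

*(a) $\|\nabla F_w(\theta)\|\prec b$ and $\|\nabla^2F_w(\theta)\|\prec b/\sqrt m$;*

*(b) $\sup_v\|\nabla\langle v,K_\theta w\rangle\|/\|v\|_+\prec b/\sqrt m$;*

*(c) $\|K_\theta-K\|_{\rm rel}\prec\sqrt{T/m}$.*

To prove this we write all derivatives of $f$ as sums of diagrams. A matrix Poincaré inequality bounds the fluctuation of a diagram by further derivatives. These collect more and more factors $u^\ell(x)$, which are nearly orthogonal for distinct inputs, so the recursion stops. Symmetry reduces the mean of a diagram to scalar averages over neurons. These scalars are simple at initialization, and moving to $\theta$ introduces a factor $\sqrt{T/m}$, which lets the estimate improve itself.

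Finally, we construct GD by a bounded number of fixed-point iterations on whole trajectories. Proposition 3.2 shows that each iterate is admissible and that the iteration contracts.

### 3.2 The Phases of Learning

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$, and let $\mu_j$ be the corresponding eigenvalue of $K$ under the uniform distribution. Call every degree $j\ge0$ *allowed* in case (i), and every odd degree allowed in case (ii). In case (ii) the network is an odd function, so it cannot represent the other degrees.

**Corollary 3.3 (polynomials of increasing degree).** *Let $(x_i,y_i)$ be i.i.d., with $x_i$ drawn from the uniform distribution $\mathcal D$ on the sphere and $|y_i|\le1$. Put $f^*(x)=\mathbb E[y\mid x]$. Fix $\alpha>0$, and consider a step $t$ with $1\le\eta t\le d^{-\alpha}\min\{m,n\}$. Under Assumption 3.2, with probability $1-o(1)$,*
$$\Big\|f_t-\sum_j\big(1-(1-\eta\mu_j)^t\big)\Pi_jf^*\Big\|_{\mathcal D}\lesssim d^{-\alpha/3}.$$
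*In particular, if $d^{k+\alpha}\le\eta t\le d^{k+1-\alpha}$ for a fixed integer $k$, then*
$$\Big\|f_t-\sum_{j\le k\text{ allowed}}\Pi_jf^*\Big\|_{\mathcal D}\lesssim d^{-\alpha/3}.$$

During the $k$th phase, the network has thus learned everything it can represent up to degree $k$, and nothing of higher degree. The first phase does not require spherical symmetry.

**Corollary 3.4 (linear phase at any depth).** *In the setting of Theorem 3.1, assume case (ii), $n\ge Td^\alpha$ and $T\le d^{3\gamma-\alpha}$. Let $f_t^{\rm lin}$ be the linear model with features $\sqrt{\kappa'(0)}\,x$, trained from zero by GD with step size $\eta$. With overwhelming probability, $\|f_t-f^{\rm lin}_t\|_n\lesssim d^{-\alpha/3}$ for all $t\le T/\eta$. For i.i.d. inputs from an incoherent $\mathcal D$, the same holds in $\|\cdot\|_{\mathcal D}$.*

For $\gamma$ near $1/2$ and small $\alpha$, this includes the horizon $T\asymp d\log d$ studied by Hu et al. (2020).

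## 4 Optimality of the Width Requirement

The linear dependence of the width on $T$ in Theorem 3.1 cannot be improved.

**Proposition 4.1.** *Fix $\alpha>0$, and suppose Assumptions 3.1 and 3.2 hold. There are constants $c,c_0\in(0,1)$ such that the following hold at step $t=\lfloor T/\eta\rfloor$.*

*(a) Let $L$ be arbitrary, $T=c_0n$ and $d^\alpha\le m\le cT$. There are labels with $0<\|y\|_n\le1$ for which $\|f_t-f_t^\infty\|_n\ge c\|y\|_n$ with probability at least $c$.*

*(b) Let $L=1$, $T=n$, $m\le T/d^{1+\alpha}$ and $\eta=d^{-C}$ with $C$ sufficiently large. There are labels in $\{\pm1\}^n$ for which $\|f_t-f_t^\infty\|_n\ge c$ with probability at least $1/2$.*

Part (a) uses very small labels, for which the network coincides with its linearization. So, up to the factor $d^\alpha$, Theorem 3.1 asks no more width of the nonlinear network than its linearization already needs. Part (b), with $T=d^k$ and $k$ large, shows that the exponent of $T$ is also optimal for labels of unit size.

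## 5 Conclusion

On high-dimensional data, deep networks follow their infinite-width limit for a time nearly linear in the width. On the sphere, they spend this time learning polynomials of increasing degree. Our proof does not cover ReLU, uncentered hidden activations or convolutional layers. It also leaves open what happens after time $m$, where feature learning may change the order of the phases.

# Appendices

Appendix A collects basic tools. Appendix B proves a general estimate for derivatives of the network. Appendices C and D prove the results of Sections 3 and 4.

## A Additional Notation and Lemmas

In Appendices A–C we work under the hypotheses of Theorem 3.1 and set
$$\varepsilon=\sqrt{T/m}\le d^{-\alpha/2}.$$
The data are fixed unless stated otherwise. All maps of $\theta_0$ are smooth, with derivatives of polynomial growth. In every implication between $\prec$ bounds, the constants in the conclusion depend only on those in the hypotheses and on fixed parameters. The bounds are therefore uniform in inputs, time steps and deterministic test functions.

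Let $\|v\|_-=\|(K+1/T)^{-1/2}v\|_n\le\sqrt T\|v\|_n$ be the norm dual to $\|\cdot\|_+$. The *left stack* of matrices $B_i$ places them one above another, and the *right stack* places them side by side. Their norms are $\|\sum B_i^\top B_i\|^{1/2}$ and $\|\sum B_iB_i^\top\|^{1/2}$.

We use three elementary facts.

**(F1)** If $j$ is allowed, then $\|\langle v,x^{\otimes j}\rangle\|_F\lesssim\|v\|_+$. Indeed, the square of the left side is the quadratic form of the kernel $(x^\top x')^j$, which has a positive coefficient in $\kappa$.

**(F2)** If $c(x,x)\prec1$ and $c(x,x')\prec1/n$ for $x\ne x'$, then
$$\sup_{v,w}\frac{n^{-2}\sum_{x,x'}|v(x)c(x,x')w(x')|}{\|v\|_+\|w\|_+}\prec1 .$$
This follows from Cauchy–Schwarz and $T\le n$.

**(F3)** If $\sum_i\langle v_i,v\rangle^2\le b^2\|v\|_n^2$ for all $v$, then every matrix-valued $U$ satisfies
$$\sum_i\langle v_i,U\rangle\langle v_i,U\rangle^\top\preceq \frac{b^2}n\sum_xU(x)U(x)^\top .$$
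To see this, apply the hypothesis to each coordinate of $U^\top p$ for a fixed vector $p$. In particular, both stacks of the $\langle v_i,U\rangle$ have norm at most $b\max_x\|U(x)\|$.

**Lemma A.1 (matrix Poincaré inequality).** *Let $M(\theta_0)$ be a matrix of dimensions $d^{O(1)}$. If both stacks of its partial derivatives have norm $\prec b$, then $\|M-\mathbb EM\|\prec b$.*

*Proof.* The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb E\|M-\mathbb EM\|^p\le(\pi/2)^p\,\mathbb E\|\sum_i\zeta_i\partial_iM\|^p$, with fresh independent standard Gaussians $\zeta_i$. Theorem 4.1.1 of Tropp (2015) states that, for fixed $d_1\times d_2$ matrices whose stacks have norm at most $\sigma$,
$$\Pr\Big[\big\|\textstyle\sum_i\zeta_iB_i\big\|\ge s\Big]\le(d_1+d_2)e^{-s^2/2\sigma^2},\tag{1}$$
and that the same holds for random signs. Apply (1) conditionally on $\theta_0$. ∎

If $M$ depends on $\theta_0$ through a vector $Y$, each stack with respect to $\theta_0$ has norm at most $\|DY\|$ times that of the corresponding stack with respect to $Y$. We use this chain rule without comment.

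**Lemma A.2 (Mingo and Speicher, 2012).** *Take a connected multigraph without bridges, with loops allowed and an $m\times m$ matrix $B_e$ on each oriented edge $e=(o,o')$. Summing over all labelings $i$ of the vertices by $\{1,\dots,m\}$,*
$$\Big|\sum_i\prod_e(B_e)_{i(o),i(o')}\Big|\le m\prod_e\|B_e\| .$$

Let $N=\lfloor T/\eta\rfloor$. For a sequence of functions $(p_t)_{t\le N}$ define
$$\|p\|_\star=\max_t\|p_t\|_n+\Big(\eta\sum_t\|p_t\|_+^2\Big)^{1/2}.$$

**Lemma A.3.** *If $p_{t+1}=(I-\eta K)p_t+\eta h_t+\xi_t$, then*
$$\|p\|_\star\lesssim\|p_0\|_n+\Big(\eta\sum_t\|h_t\|_-^2\Big)^{1/2}+\sum_t\|\xi_t\|_n .$$

*Proof.* Diagonalize $K$. Each eigenvalue $\mu$ is at most $\operatorname{tr}K=\kappa(1)$, so
$$\eta\sum_{t\le N}(1-\eta\mu)^t\le\min\{1/\mu,2T\}\le3/(\mu+1/T).$$
This bounds the contribution of $p_0$ and of each $\xi_t$. For $h$, apply Cauchy–Schwarz in each coordinate to bound the maximum, and Young's convolution inequality to bound the sum of squares. ∎

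## B General Result on Derivatives of the Network

### B.1 Diagrams

Fix unit vectors $x,x'$. Write $\hat W^\ell=W^\ell/\sqrt m$ for $\ell\ge2$, and $\psi^\ell=\partial f/\partial z^\ell$. With $\odot$ the entrywise product,
$$z^\ell=\hat W^\ell\phi_{\ell-1}(z^{\ell-1}),\qquad\psi^L=\phi_L'(z^L)\odot a/\sqrt m,\qquad\psi^{\ell-1}=\phi'_{\ell-1}(z^{\ell-1})\odot\hat W^{\ell\top}\psi^\ell .$$

A *diagram* $G$ consists of the following data, all of size independent of $d$.

- A multigraph whose vertices are assigned to layers $1,\dots,L$. Each edge joins consecutive layers $\ell-1,\ell$ and carries $\hat W^\ell$.
- A list of *weights* at each vertex. In layer $\ell$, the *active* weights are the vectors $\phi_\ell^{(p)}(z^\ell(x))$ with $p\ge0$. The *passive* weights are the vectors $\phi_\ell^{(p)}(z^\ell(x'))$ and, if $\ell=L$, the vector $a$.
- *Legs*, each attached to a vertex and assigned to the left or right side.
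- Some *copies* of $x$ and $x'$ on each side.

For a connected component $C$, let $\sigma(C)\in\{0,1,2\}$ be the number of sides on which it has legs, and put $\chi(G)=\sum_C(1-\sigma(C)/2)$.

Define a matrix $S_G$ as follows. A row assigns an index in $\{1,\dots,m\}$ to each left leg, and a column does so for each right leg. The entry is a sum over the vertex labelings that agree with these indices. Each labeling contributes the product of the corresponding entries of all edge matrices and weights. The matrix $M_G$ is $m^{-\chi(G)}S_G$, Kronecker-multiplied by the left copies as columns and by the right copies as rows.

For example, a single vertex with weights $a$ and $\phi_L(z^L(x))$ gives $M_G=f(x)/\sqrt m$. A *combination* is a matrix with boundedly many blocks, each a sum of boundedly many $M_G$ with bounded deterministic coefficients.

**Lemma B.1.** *(a) The stack of the derivatives $\partial M_G/\partial\theta_i$ on either side is a combination. If $G$ has no legs on that side, it is $m^{-1/2}$ times a combination.*

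*(b) If $G$ does not involve $x$, the derivative of $M_G$ in the direction $\sqrt m\,\nabla f(x)$ is a combination, some of whose terms are multiplied by $x^\top x'$.*

*Proof.* (a) The product rule gives three kinds of moves. New legs and copies go on the chosen side.

1. Delete an edge, put a leg at each of its ends, and multiply by $m^{-1/2}$.
2. Delete a weight $a$ and put a leg on its vertex.
3. Take a weight $\phi_\ell^{(p)}(z^\ell(x))$ and raise $p$ by one. For the derivative in $W^j$ with $j\le\ell$, attach a path of length $\ell-j$ descending to layer $j$, with weights $\phi'(z(x))$ on its new vertices and a leg at its end. Then add the factor $u^{j-1}(x)$. This is an isolated vertex with one leg if $j>1$, and a copy of $x$ if $j=1$. Weights involving $x'$ are treated in the same way.

In moves 2 and 3, the contribution of the affected component to $\chi$ does not increase. It falls by $1/2$ if the component had no leg on the chosen side. The new isolated vertex carries its own normalization.

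Move 1 turns a component into at most two. Both have legs on the chosen side, and all old legs remain. So $\chi$ increases by at most $1/2$, and does not increase if there was no leg on the chosen side. This proves (a).

(b) The vector $\sqrt m\,\psi^j(x)$ equals $S_C$ for a path $C$ with one leg. In the given direction, $a$ has derivative $\phi_L(z^L(x))$, which is a weight. The matrix $\hat W^j$ has derivative $m^{-1}(\sqrt m\,\psi^j(x))\,\phi_{j-1}(z^{j-1}(x))^\top$. This removes an edge and attaches a path and a weight at its ends, which raises $\chi$ by at most one. A weight depending on $z^\ell(x')$ acquires a descending path, continued by $C$, and a factor $u^{j-1}(x)^\top u^{j-1}(x')$. That factor is either $x^\top x'$ or a normalized one-vertex component. ∎

Starting from the example above, we obtain for every $k\ge1$:
$$\text{the column }\nabla^kf\text{ and the }P^k\times P\text{ matrix }\sqrt m\,\nabla^{k+1}f\text{ are combinations.}\tag{2}$$

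In case (ii), call $G$ *odd* if the number of active weights with even $p$, plus the number of copies of $x$, is odd. Then $M_G$ is an odd function of $x$. The three moves preserve oddness, as does identifying vertices. The diagrams in (2) are odd. So are those in Lemma B.1(b), when $x^\top x'$ is regarded as a copy of $x$ contracted with $x'$.

### B.2 Bounds for Fixed Inputs

**Lemma B.2.** *At an admissible $\theta$, every diagram satisfies $\|M_G\|\prec1$.*

*Proof.* Call an $\mathfrak S$-equivariant vector $Y(\theta_0)\in\mathbb R^m$ *regular* if $\|Y\|\prec\sqrt m$ and $\|DY\|\prec1$. Its coordinates have the same law, so $|\mathbb EY_i|\le\mathbb E\|Y\|/\sqrt m\prec1$. Lemma A.1 then gives $\|Y\|_\infty\prec1$.

We have $\|\hat W^\ell\|\prec1$, and the derivatives of $\hat W^\ell$ in unit directions have norm $\prec m^{-1/2}$, uniformly over the directions. Hence regularity is preserved by $\hat W^\ell$, by its transpose, by the functions $\phi_\ell^{(p)}$ and by entrywise products. Since $a$ and $z^1$ are regular, all weights are regular.

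Call a connected graph $C$ with at least one leg *reduced* if removing any bridge leaves a leg in each of the two pieces. For a reduced $C$ with arbitrary edge matrices $B_e$ and weights $Y$,
$$\|S_C\|\le m^{1-\sigma(C)/2}\prod_e\|B_e\|\prod_Y\|Y\|_\infty .\tag{3}$$
If $\sigma(C)=2$, then $\operatorname{tr}(S_CS_C^\top)^p$ is the sum associated with a ring of $2p$ copies of $C$, glued alternately along left and right legs. This graph has no bridge, because the two pieces of any cut copy remain connected through the other copies. Apply Lemma A.2, with weights as diagonal loops, and let $p\to\infty$. If $\sigma(C)=1$, apply Lemma A.2 to two copies glued along their legs, whose sum is $\|S_C\|^2$. This proves (3).

Next we show, by induction on the number of edges, that $S_C$ is regular for every connected diagram $C$ with one leg. A bridge with no leg beyond it can be replaced, together with everything beyond it, by a weight $\hat WY$ or $\hat W^\top Y$. Here $Y$ is a one-leg sum with fewer edges, so the new weight is regular. After these replacements $C$ has no bridge.

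Adding an opposite leg beside the existing one turns $S_C$ into $\operatorname{diag}(S_C)$. So $\|S_C\|_\infty$ is at most the product of norms in (3). Now instead replace any one weight by an opposite leg. This shows that $\|S_C\|$ is at most the same product with that weight measured in Euclidean norm. The first bound controls $\|S_C\|$ and the derivatives through edges, and the second controls the derivatives through weights. Thus $S_C$ is regular.

The same replacements make any component with legs reduced, and (3) applies to it. A component without legs is the sum of the coordinates of a regular vector, so it is $\prec m$. Multiplying over components proves the lemma. ∎

**Lemma B.3.** *Let $\theta=\theta_0$ and $\rho=x^\top x'$.*

*(a) If $G$ has no legs or copies, then $M_G=\Omega_G(\rho)+O_\prec(m^{-1/2})$, where $\Omega_G(\rho)=\mathbb EM_G$. This function and each of its derivatives are $\prec1$ on $[-1,1]$.*

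*(b) Up to errors $O_\prec(m^{-1/2})$, we have $u^\ell(x)^\top u^\ell(x')=q_\ell(\rho)$ and $\psi^\ell(x)^\top\psi^\ell(x')=\prod_{j\ge\ell}\dot q_j(\rho)$.*

*Proof.* (a) Lemmas B.1, B.2 and A.1 give the fluctuation bound. The inputs enter only through the i.i.d. Gaussian pairs $(z^1_i(x),z^1_i(x'))$, which have correlation $\rho$. Gaussian integration by parts gives
$$\Omega_G'(\rho)=\sum_i\mathbb E\,\frac{\partial^2M_G}{\partial z^1_i(x)\,\partial z^1_i(x')} .$$
Each term of the product rule attaches two paths descending to layer one and identifies their ends. This creates no new component, so $\Omega_G'$ is the mean of a combination without legs. Iterate and apply Lemma B.2.

(b) We use the standard conditioning argument (see Arora et al., 2019). Given the lower layers, the pairs $(z_i^\ell(x),z_i^\ell(x'))$ are i.i.d. Gaussian. The averages over $i$ of $\phi_\ell\phi_\ell$ and $\phi'_\ell\phi'_\ell$ at these pairs are within $O_\prec(m^{-1/2})$ of their conditional means. By integration by parts, those means are locally Lipschitz in the covariance, with constants of polynomial growth. By induction the two averages equal $q_\ell(\rho)$ and $\dot q_\ell(\rho)$ up to $O_\prec(m^{-1/2})$. Concentration over $a$ then gives the claim for $\psi^L$.

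To pass from $\psi^\ell$ to $\psi^{\ell-1}$, let $\Pi$ project onto the span of $u^{\ell-1}(x)$ and $u^{\ell-1}(x')$. Put $\tilde W=W^\ell(I-\Pi)+W'\Pi$, with $W'$ a fresh Gaussian matrix. Then $\tilde W$ is standard Gaussian and independent of the lower layers and of $\psi^\ell(x),\psi^\ell(x')$.

The vector $(W^\ell-\tilde W)^\top\psi^\ell$ lies in a space of dimension at most two. Given everything except $a$, its coordinates there are centered Gaussian with variance $\prec1$. So replacing $W^\ell$ by $\tilde W$ in the backward recursion changes $\psi^{\ell-1}$ by $O_\prec(m^{-1/2})$. The required inner product then becomes an average of $m$ conditionally independent terms, with mean $\dot q_{\ell-1}(\rho)\,\psi^\ell(x)^\top\psi^\ell(x')+O_\prec(m^{-1/2})$. ∎

For $\theta=\theta_0$, Lemmas B.2 and B.3 do not use the condition $m\ge Td^\alpha$.

### B.3 Averages over the Training Inputs

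From now on $x'\in X$ is fixed, and $\langle v,M_G\rangle$ averages over $x$.

A *tag of level $\ell$*, where $0\le\ell<L$, is a Kronecker factor $u^\ell(x)$ of $M_G$. It is either a copy of $x$, or an isolated vertex with one leg and the single weight $\phi_\ell(z^\ell(x))$. A *child* of $G$ is obtained, on either side, by move 1, by move 2 applied to any passive weight, or by move 3 applied to an active weight.

**Lemma B.4.** *For each $G$ there is a constant $k_0$ such that every descendant $G'$ of generation at least $k_0$ satisfies, at any admissible $\theta$,*
$$\sup_v\|\langle v,M_{G'}\rangle\|/\|v\|_+\prec1 .$$

*Proof.* Consider the sum of $L-\ell$ over all tags, where $\ell$ is the level of the tag. Move 3 either adds a tag or replaces one by a tag of lower level, so it increases this sum. Moves 1 and 2 destroy no tags. They use up edges and passive weights, while move 3 adds at most $L$ edges and no passive weight. Hence the number of tags tends to infinity with the generation, uniformly over descendants.

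Let $x\ne\tilde x$ be training inputs and let $\ell<L$. At $\theta_0$, Lemma B.3 and $q_\ell(0)=0$ give $u^\ell(x)^\top u^\ell(\tilde x)\prec d^{-\gamma}+m^{-1/2}$. The gradient of this inner product is $\prec m^{-1/2}$ along the segment from $\theta_0$ to $\theta$, by Lemmas B.1 and B.2. So at $\theta$ the inner product is $\prec d^{-\gamma}+\varepsilon$.

At least half of the tags are on one side, say the left. Write $M_{G'}(x)=p(x)\otimes M_{G''}(x)$, where $p$ is the product of those tags. For large $k_0$ we have $p(x)^\top p(\tilde x)\prec1/n$ whenever $x\ne\tilde x$. Finally,
$$\|\langle v,M_{G'}\rangle\|^2\le\max_x\|M_{G''}(x)\|^2\cdot\frac1{n^2}\sum_{x,\tilde x}|v(x)v(\tilde x)\,p(x)^\top p(\tilde x)|,$$
and Lemma B.2 and (F2) apply. ∎

**Theorem B.5.** *Let $\theta=\theta_0+\Delta$ be admissible and let $w$ be a test function of size $b$. Every diagram $G$, assumed odd in case (ii), satisfies $\|\langle w,M_G\rangle\|\prec b$.*

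*Proof.* Lemma A.1 applied to $(\|w\|_+^2+b^2)^{1/2}$ gives $\|w\|_+\prec b$, and so $\|w\|_n\prec\sqrt T\,b$. Suppose that, for some $\beta\ge b$,
$$\|\langle w,M_G\rangle\|\prec\beta\quad\text{for every such }G,\text{ at }\theta_0+s\Delta,\text{ uniformly in }s\in[0,1].\tag{4}$$
By Lemma B.2 this holds with $\beta=\sqrt T\,b$. We show that (4) implies the same statement with $\beta'=b+\varepsilon\beta$. A bounded number of repetitions then proves the theorem.

*Step 1: means of diagrams without legs.* We claim that $\|\mathbb E\langle w,M_G\rangle\|_F\prec\beta'$ when $G$ has no legs. Copies of $x'$ do not affect the norm, so we may take $M_G$ to be the column $\omega\,x^{\otimes j}$, where $\omega$ is a scalar diagram.

By Lemma B.1(a) and (4), the gradient of $\langle w,M_G\rangle$ in $\theta$ is $\prec\beta/\sqrt m$ along the segment. Replacing $\theta_0+s\Delta$ by $\theta_0$, with $w$ unchanged, therefore costs $O_\prec(\varepsilon\beta)$.

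At $\theta_0$, choose $J$ with $d^{-\gamma J}\le1/n$. Lemma B.3(a) and Taylor's theorem give
$$\omega(x)=\sum_{i<J}c_i\,(x^\top x')^i+R(x),\qquad c_i\prec1,\qquad\|R\|_n\prec n^{-1/2}+m^{-1/2}\le2T^{-1/2}.$$
The remainder contributes at most $\|w\|_n\|R\|_n\prec b$. The $i$th term contributes at most $|c_i|\,\|\langle w,x^{\otimes(i+j)}\rangle\|_F$. In case (ii), oddness forces $c_i=0$ unless $i+j$ is odd. So (F1) bounds every term by $O_\prec(b)$.

*Step 2: means of general diagrams.* We claim that $\|\mathbb E\langle w,M_G\rangle\|\prec\beta'$.

Let $\pi$ range over the partitions of the legs into blocks that each lie in one layer. Let $Q_\pi$ be the 0–1 matrix indicating that the leg indices are constant on each block. The mean is invariant under $\mathfrak S$, so its entries depend only on which indices coincide within each layer. It therefore has the form
$$\mathbb E\langle w,M_G\rangle=\sum_\pi\frac{Q_\pi}{\|Q_\pi\|}\otimes C_\pi,$$
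where $C_\pi$ carries the indices of the copies. It suffices to bound each $\|C_\pi\|_F$.

Suppose $\pi$ has $k_1$ blocks lying on one side and $k_2$ blocks meeting both sides. Then $Q_\pi$ has $m^{k_2}$ nonzero singular values, all equal to $m^{k_1/2}$. Its nuclear norm is thus $\|Q_\pi\|_{\rm nuc}=m^{k_2+k_1/2}$. Consider the matrix
$$A_{\pi'\pi}=\frac{\operatorname{tr}(Q_{\pi'}^\top Q_\pi)}{\|Q_{\pi'}\|_{\rm nuc}\|Q_\pi\|}.$$
Its entries lie in $[0,1]$ by duality. Since $\|Q_\pi\|_{\rm nuc}\|Q_\pi\|=\|Q_\pi\|_F^2$, it is diagonally similar to the Gram matrix of the $Q_\pi/\|Q_\pi\|_F$. That Gram matrix is $I+O(m^{-1/2})$, because $\operatorname{tr}(Q_{\pi'}^\top Q_\pi)=m^{|\pi\vee\pi'|}$, where $\pi\vee\pi'$ is the finest common coarsening. Hence $\det A\to1$, and $A^{-1}$ is bounded by Cramer's rule.

It remains to bound $\sum_\pi A_{\pi'\pi}C_\pi$. This is the mean of $\langle w,M_G\rangle$ contracted against $Q_{\pi'}/\|Q_{\pi'}\|_{\rm nuc}$. The contraction identifies the vertices in each block and removes the legs. It yields a diagram $G'$ without legs, with coefficient
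$$m^{\chi(G')-\chi(G)-k_2-k_1/2},$$
where $k_1,k_2$ now refer to $\pi'$.

This coefficient is at most one, because each component of $G'$ accounts for at least one unit of $\chi(G)+k_2+k_1/2$:

- If it contains no block, it is a component of $G$ without legs.
- If it contains a two-sided block or at least two blocks, the blocks supply the unit.
- Otherwise it contains exactly one block, which is one-sided, and at least one component of $G$ with legs on only that side. Each supplies $1/2$.

Step 1 now proves the claim.

*Step 3: fluctuations.* Regard $\langle w,M_G\rangle$ as a function of three separate arguments: $w$, the passive weights, and $\theta$ as it enters the edges and active weights.

By (F3) and Lemma B.2, the derivative through $w$ contributes $O_\prec(b)$ to either stack. The other two arguments have derivatives of norm $\prec1$ with respect to $\theta_0$. The stacks with respect to them are combinations of $\langle w,M_{G'}\rangle$ over the children $G'$ of $G$.

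By Lemma A.1 and Step 2, the bound $\|\langle w,M_G\rangle\|\prec\beta'$ therefore holds for $G$ once it holds for all its children. Lemma B.4 gives it in generation $k_0$, and downward induction finishes the proof. ∎

## C Omitted Details in Section 3

### C.1 Proof of Proposition 3.2

Part (a) follows from (2) and Theorem B.5. For the other parts we need bounds that are uniform in $v$. For a vector-valued function $U$ on $X$, put
$$[U]=\sup_v\|\langle v,U\rangle\|/\|v\|_+ .$$
Tensors inside these brackets are read as columns.

**Lemma C.1.** *We have $[U]\prec\beta$ provided that*

1. *$\|\langle v,U\rangle\|\prec\beta\|v\|_+$ for each deterministic $v$;*
2. *$[DU]\prec\beta$;*
3. *$\sqrt T\,\|DU(x)\|\prec\beta$ for each $x\in X$.*

*Proof.* Let $(v_j)$ be an orthonormal basis for $\|\cdot\|_+$. Then $[U]$ is the norm of the matrix $\mathbf U$ with columns $\langle v_j,U\rangle$. Condition 1 bounds $\|\mathbb E\mathbf U\|$, and condition 2 bounds the left stack of its derivatives. Since $\sum_j\langle v_j,v\rangle^2=\|v\|_-^2\le T\|v\|_n^2$, (F3) and condition 3 bound the right stack. Apply Lemma A.1. ∎

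**Derivatives of $f$.** We first show that
$$[\nabla^kf]\prec1\qquad\text{for all }k\ge1.\tag{5}$$
For large $k$ this follows from Lemma B.4. For smaller $k$ we use downward induction and Lemma C.1. Condition 1 is Theorem B.5, and condition 2 is the induction hypothesis. Condition 3 holds by (2), Lemma B.2 and $T\le m$.

**Derivatives along a gradient.** Let $\Xi=\nabla f(x')$ with $x'\in X$, in which case we set $b=1$, or let $\Xi=\nabla F_w$. Put $U_k(x)=\nabla^{k+1}f(x)\,\Xi\in\mathbb R^{P^k}$. We claim that
$$[U_k]\prec b/\sqrt m\qquad\text{for all }k\ge1.\tag{6}$$
In both cases
$$\|\Xi\|\prec b,\qquad\|\nabla\Xi\|\prec b/\sqrt m,\qquad\|U_{k+1}(x)\|\prec b/m,\tag{7}$$
where $U_{k+1}(x)$ is read as a $P^k\times P$ matrix. To obtain (7), expand by (2), and for the last bound also by Lemma B.1(b), with the input of $U_{k+1}$ as the passive input. Then apply Lemma B.2 if $\Xi=\nabla f(x')$, and Theorem B.5 if $\Xi=\nabla F_w$.

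For large $k$, (6) follows from (2), Lemma B.4 and $\|\Xi\|\prec b$. For smaller $k$ we again use downward induction. Condition 1 of Lemma C.1 holds because
$$\|\langle v,U_k\rangle\|\le\|\nabla^{k+1}F_v\|\,\|\Xi\|\prec b\|v\|_+/\sqrt m$$
by (2) and Theorem B.5. With $w$ held fixed,
$$\nabla U_k=U_{k+1}+\nabla^{k+1}f\;\nabla\Xi .$$
The induction hypothesis, (5) and (7) give $[\nabla U_k]\prec b/\sqrt m$. Also (2), Lemma B.2 and (7) give $\sqrt T\|\nabla U_k(x)\|\prec\sqrt T\,b/m\le b/\sqrt m$. This proves (6) for $\Xi=\nabla f(x')$.

For $\Xi=\nabla F_w$, the derivative through $w$ remains. The matrix $\mathbf U$ in the proof of Lemma C.1 equals $\frac1n\sum_{x'}w(x')\mathbf U^{x'}$, where $\mathbf U^{x'}$ is the matrix for $\Xi=\nabla f(x')$. We have just shown that $\|\mathbf U^{x'}\|\prec m^{-1/2}$. By (F3), the derivative through $w$ adds $O_\prec(b/\sqrt m)$ to either stack. This proves (6).

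Part (b) now follows from (a), (5), (6) and
$$\nabla\langle v,K_\theta w\rangle=\nabla^2F_v\nabla F_w+\nabla^2F_w\nabla F_v .$$
The same computation with $\Xi=\nabla f(x')$ gives
$$\sup_v\|\nabla(K_\theta v)(x')\|/\|v\|_+\prec m^{-1/2}.\tag{8}$$

**The kernel.** The matrix $(K+1/T)^{-1/2}K_\theta(K+1/T)^{-1/2}$ is symmetric. Both stacks of its derivatives in $\theta_0$ therefore have squared norm
$$\sup_{\|v\|_+=1}\sum_i\|\partial_iK_\theta\, v\|_-^2\le T\sup_{\|v\|_+=1}\max_{x'}\|D(K_\theta v)(x')\|^2\prec\varepsilon^2,$$
by (8). Lemma A.1 gives $\|K_\theta-\mathbb EK_\theta\|_{\rm rel}\prec\varepsilon$. Integrating (b) from $\theta_0$ to $\theta$ for deterministic $v,w$, and taking expectations, gives $\|\mathbb EK_\theta-\mathbb EK_{\theta_0}\|_{\rm rel}\prec\varepsilon$.

Finally, let $K_{\theta_0}^{(\ell)}$ be the part of the NTK coming from $W^{\ell+1}$, or from $a$ if $\ell=L$. Let $K^{(\ell)}$ be the kernel of $\kappa^{(\ell)}$. We claim that
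$$\|\mathbb EK^{(\ell)}_{\theta_0}-K^{(\ell)}\|_{\rm rel}\prec m^{-1/2}.\tag{9}$$
We have $K^{(\ell)}_{\theta_0}(x,x')=u^\ell(x)^\top u^\ell(x')\cdot\psi^{\ell+1}(x)^\top\psi^{\ell+1}(x')$, where the last factor is omitted if $\ell=L$. The function $\kappa^{(\ell)}$ is smooth on $[-1,1]$ by Gaussian integration by parts. So Lemma B.3 shows that the difference in (9) has entries $h(x^\top x')$, where $\|h\|_\infty\prec m^{-1/2}$ and every derivative of $h$ is $\prec1$.

The interpolation inequality
$$\|h^{(j)}\|_\infty\lesssim\|h\|_\infty+\|h\|_\infty^{1-j/k}\|h^{(k)}\|_\infty^{j/k},$$
with $k$ arbitrarily large, gives $\|h^{(j)}\|_\infty\prec m^{-1/2}$ for every $j$. In case (ii), $h$ is odd. Expand $h$ at zero to an order $J$ with $d^{-\gamma J}\le1/n$, and apply (F1) to the monomials and (F2) to the remainder. This proves (9), and hence (c). ∎

The proof of (9) does not use $m\ge Td^\alpha$.

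### C.2 Proof of Theorem 3.1: Agreement on Training Data

A *path* is a sequence $Z=(g_t,r_t)_{t\le N}$ with $g_t\in\mathbb R^P$ and $r_t\in\mathbb R^X$. Its norm is $\|Z\|_\star=(\eta\sum_t\|g_t\|^2)^{1/2}+\|r\|_\star$. A path determines
$$\theta_t=\theta_0-\eta\sum_{j<t}g_j,\qquad h_t=(K-K_{\theta_t})r_t,$$
$$\xi_t(x)=\eta^2\int_0^1(1-s)\,g_t^\top\nabla^2f(x;\theta_t-s\eta g_t)\,g_t\,ds .$$
Define $\Phi(Z)=(g^+,r^+)$ by
$$r_0^+=-y,\qquad r^+_{t+1}=(I-\eta K)r_t^++\eta h_t+\xi_t,\qquad g_t^+=\nabla F_{r_t^+}(\theta_t).$$
By Taylor's theorem and induction on $t$, any fixed point of $\Phi$ consists of the gradients and residuals of GD.

Call a path $Z(\theta_0)$ *good* if $g$ is equivariant, $r$ is invariant, $\|Z\|_\star\prec1$ and $\|DZ\|\prec T^{-1/2}$. The last norm is the operator norm into $\|\cdot\|_\star$.

**Lemma C.2.** *If $Z$ is good, then $\Phi(Z)$ is good, and $\|\partial_Z\Phi\|\prec\varepsilon$ at $Z$.*

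*Proof.* By Cauchy–Schwarz each $\theta_t$ is admissible, and so is each point between $\theta_t$ and $\theta_{t+1}$. Each $r_t$ is a test function of size $b_t=\mathbb E\|r_t\|_++T^{-1/2}$, and $\eta\sum_tb_t^2\prec1$.

At admissible points, $\nabla^2f(x)$ and $\nabla^3f(x)$ have norm $\prec m^{-1/2}$ as multilinear forms, by (2) and Lemma B.2. Thus $\sum_t\|\xi_t\|_n\prec m^{-1/2}$. Proposition 3.2(c) and Lemma A.3 give $\|r^+\|_\star\prec1$, and (5) gives $\|\Phi(Z)\|_\star\prec1$. The symmetries are clearly preserved.

Now consider infinitesimal variations, denoted by dots, with $\|\dot Z\|_\star+T^{-1/2}\|\dot\theta_0\|\le1$. The following bounds hold for the supremum over all such variations. We have $\|\dot\theta_t\|\lesssim\sqrt T$, so Proposition 3.2(b) gives
$$\|\dot h_t\|_-\le\|K_{\theta_t}-K\|_{\rm rel}\|\dot r_t\|_++O_\prec(\varepsilon b_t).$$
By part (c), $(\eta\sum_t\|\dot h_t\|_-^2)^{1/2}\prec\varepsilon$. Since $\eta\le1$, we also have
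$$\sum_t\|\dot\xi_t\|_n\le O_\prec(m^{-1/2})\,\eta^2\sum_t\big(\|g_t\|\|\dot g_t\|+\sqrt T\|g_t\|^2\big)\prec\varepsilon .$$
Lemma A.3 yields $\|\dot r^+\|_\star\prec\varepsilon$.

Taking $\dot Z=DZ\,\dot\theta_0$ and rescaling shows that $\|Dr^+\|\prec\varepsilon T^{-1/2}$. So the $r_t^+$ are test functions of sizes $b_t^+$ with $\eta\sum_t(b_t^+)^2\prec1$. Finally,
$$\dot g_t^+=\nabla F_{\dot r_t^+}+\nabla^2F_{r_t^+}\,\dot\theta_t ,$$
so (5) and Proposition 3.2(a) give $(\eta\sum_t\|\dot g_t^+\|^2)^{1/2}\prec\varepsilon$. Both claims follow. ∎

Start from the good path $Z^0=0$ and put $Z^{j+1}=\Phi(Z^j)$. Convex combinations of good paths are good. Integrating $\partial_Z\Phi$ along segments therefore gives $\|Z^{J+1}-Z^J\|_\star\prec\varepsilon^J$ for every fixed $J$.

The derivatives of $f$ grow polynomially in $\|\theta\|$. So, with overwhelming probability, the second derivative of $\Phi$ in $Z$ is at most $d^C$ on the unit ball around $Z^J$, where $C$ does not depend on $J$. By Lemma C.2, $\Phi$ is then $\frac12$-Lipschitz on the ball of radius $d^{-C}/4$. For large $J$ it maps this ball into itself. Its fixed point there is the GD path. That path therefore lies within $2\|Z^{J+1}-Z^J\|_\star$ of $Z^J$, which we can make smaller than any prescribed power of $1/d$.

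Fix $\delta'<\min\{\alpha,\delta\}/8$. The quantities below are $d^{O(1)}$-Lipschitz in the path, so their bounds pass from $Z^J$ to the GD path $Z$. With overwhelming probability, for all $t$ and $x\in X$,
$$\|Z\|_\star\le d^{\delta'},\qquad\|K_{\theta_t}-K\|_{\rm rel}\le d^{\delta'}\varepsilon,\qquad\int_0^1\|\nabla^2f(x;\theta_t-s\eta g_t)\|\,ds\le\frac{d^{\delta'}}{\sqrt m}.\tag{10}$$
Along GD, $\|g_t\|^2=\langle r_t,K_{\theta_t}r_t\rangle\le2\|r_t\|_+^2$. Hence
$$\beta:=\Big(\eta\sum_t\|h_t\|_-^2\Big)^{1/2}+\sum_t\|\xi_t\|_n\lesssim d^{2\delta'}\varepsilon\|r\|_\star .$$
Let $r_t^\infty=f_t^\infty-y$. Lemma A.3 gives $\|r^\infty\|_\star\lesssim\|y\|_n$ and $\|r-r^\infty\|_\star\lesssim\beta$. Since $d^{2\delta'}\varepsilon\to0$, we conclude that $\|r\|_\star\lesssim\|y\|_n$ and
$$\|r-r^\infty\|_\star\lesssim\beta\lesssim d^{2\delta'}\varepsilon\|y\|_n .\tag{11}$$
This proves the first part of Theorem 3.1.

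### C.3 Proof of Theorem 3.1: Agreement on Distribution

Draw an independent sample $\tilde X$ of size $n$, and write $\|\cdot\|_{\tilde X}$ for its empirical norm. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and put $\lambda=(\log d)^2/n$.

**Lemma C.3.** *With overwhelming probability, all $h\in\mathcal H$ satisfy $\|h\|_{\tilde X}^2\le3\|h\|_n^2+\lambda\|h\|_{\mathcal H}^2$ and $\|h\|_{\mathcal D}^2\le3\|h\|_n^2+2\lambda\|h\|_{\mathcal H}^2$.*

*Proof.* Let $S,\tilde S$ be the empirical covariance operators of the two samples on $\mathcal H$. Given the unordered pairs $\{x_i,\tilde x_i\}$, the difference $\tilde S-S$ is a series with random signs, acting on a space of dimension at most $2n$. After conjugation by $(S+\tilde S+\lambda)^{-1/2}$, its stacks have squared norm at most $2\kappa(1)/(n\lambda)$. By (1), the conjugated series has norm at most $1/2$ with overwhelming probability. This gives $\tilde S\preceq3S+\lambda$. Averaging over $\tilde X$, and using $\|\tilde S\|\le\kappa(1)$ on the exceptional event, gives the second claim. ∎

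With overwhelming probability, $X\cup\tilde X$ satisfies Assumption 3.1. Condition on both samples and on the labels. Admissibility does not refer to the data, so Proposition 3.2(c) and Lemma B.2 apply on $X\cup\tilde X$ to the parameters of $Z^J$. Hence (10) holds on $X\cup\tilde X$ as well.

Give every point of $X\cup\tilde X$ weight $1/n$, which changes only constants, and extend $r_t$ and $r_t^\infty$ by zero. Define $h_t$, $\xi_t$ and $\beta$ on this larger sample. Then (11) still holds, and $e_t=f_t-f_t^\infty$ satisfies
$$e_{t+1}-e_t=-\eta K(r_t-r_t^\infty)+\eta h_t+\xi_t\qquad\text{on }X\cup\tilde X .$$
Sum over time, using $\|Kv\|_-\le\|v\|_+$ and Cauchy–Schwarz. We obtain $e_t=(K+1/T)v+\xi$, where $\|v\|_+\lesssim\sqrt T\beta$ and $\xi$ has empirical norm at most $\beta$.

The function $Kv\in\mathcal H$ has $\|Kv\|_{\mathcal H}\le\|v\|_+$, and it differs from $e_t$ by $O(\beta)$ on both samples. By Lemma C.3, (11) and $T\le n$,
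$$\|e_t\|_{\tilde X}\lesssim\beta\log d\lesssim d^{3\delta'}\varepsilon\|y\|_n .$$

By Markov's inequality, with overwhelming probability over the training data and $\theta_0$, this bound holds with overwhelming conditional probability over $\tilde X$. Moreover $\sup_x|e_t(x)|\le d^{O(1)}\|y\|_n$, because $\|\theta_t-\theta_0\|$ and $\|f_t^\infty\|_{\mathcal H}$ are both $O(\sqrt T\|y\|_n)$. Averaging $\|e_t\|^2_{\tilde X}$ over $\tilde X$ completes the proof of Theorem 3.1. ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 3.3.* Put $T=\eta t$. By Theorem 3.1 it suffices to treat $f_t^\infty$. The function $\bar f_t=\sum_j(1-(1-\eta\mu_j)^t)\Pi_jf^*$ is the iterate of kernel GD on the population loss. The difference $p_s=f_s^\infty-\bar f_s\in\mathcal H$ obeys
$$p_{s+1}=(I-\eta S)p_s-\eta\nu_s,$$
where $\nu_s$ is the centered empirical average of $(\bar f_s(x_i)-y_i)K(x_i,\cdot)$. The population loss decreases along $\bar f_s$, so $\mathbb E\|\nu_s\|_{\mathcal H}^2\le\kappa(1)/n$.

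Using $\|S^{1/2}(I-\eta S)^j\|\le(\eta(j+1))^{-1/2}$, we get $\mathbb E\|p_t\|_n\lesssim\sqrt{T/n}$ and $\mathbb E\|p_t\|_{\mathcal H}\lesssim T/\sqrt n$. Lemma C.3 and Markov's inequality give the first claim.

The kernel $(x^\top x')^j$ has eigenvalue $j!/(d(d+2)\cdots(d+2j-2))$ on harmonics of degree $j$. So $\mu_j\gtrsim d^{-k}$ for allowed $j\le k$, while $\mu_j=0$ for degrees that are not allowed. For $j>k$, the multiplicity of $\mu_j$ is $\gtrsim d^{k+1}$ and the trace is $\kappa(1)$, so $\mu_j\lesssim d^{-k-1}$. The second claim follows. ∎

*Proof of Corollary 3.4.* The linear model has kernel $K^{\rm lin}(x,x')=\kappa'(0)\,x^\top x'$. In case (ii), $|\kappa(\rho)-\kappa'(0)\rho|\le\kappa(1)|\rho|^3$, so
$$\|K-K^{\rm lin}\|\lesssim1/n+d^{-3\gamma}\lesssim d^{-\alpha}/T .$$
The residual of the linear model satisfies the recursion of Lemma A.3 with $h_t=(K-K^{\rm lin})r_t^{\rm lin}$ and $\xi_t=0$. Here $(\eta\sum_t\|h_t\|_-^2)^{1/2}\lesssim d^{-\alpha}$, so $\|f_t^{\rm lin}-f_t^\infty\|_n\lesssim d^{-\alpha}$. The argument of Section C.3, with this $h_t$, gives the same bound in $\|\cdot\|_{\mathcal D}$ up to a factor $\log d$. Combine these bounds with Theorem 3.1. ∎

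## D Omitted Details in Section 4

*Proof of Proposition 4.1.* Choose an allowed degree $J$ with $d^{-\gamma J}\le1/(2n)$. The matrix with entries $(x_i^\top x_j)^J$ dominates $I/2$. Hence $K\succeq K^{(L)}\succeq(c_1/n)I$ for a constant $c_1>0$.

(a) Put $\tau=\eta t$, $K_0=K_{\theta_0}$ and
$$B=(I-\eta K_0)^t-(I-\eta K)^t .$$
Let $V$ be spanned by the eigenvectors of $K$ with eigenvalue at most $2\kappa(1)/n$. Since $\operatorname{tr}K=\kappa(1)$, we have $\dim V\ge n/2$. Write $\operatorname{tr}_V$ for the trace of the compression to $V$. Then
$$\operatorname{tr}_V(I-\eta K)^t\le\dim V-\tau\operatorname{tr}_VK+2\kappa(1)^2\tau^2/n .$$

By Lemma B.3, the event $\mathcal E=\{\eta\operatorname{tr}K_0\le1\}$ has overwhelming probability. On $\mathcal E$, the matrix $(I-\eta K_0)^t$ dominates both $0$ and $I-\tau K_0$. The output-layer kernel $K_0^{(L)}$ has rank at most $m$. Restricting the trace to $V\cap\ker K_0^{(L)}$ therefore gives
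$$\operatorname{tr}_V(I-\eta K_0)^t\ge\dim V-m-\tau\operatorname{tr}_V(K_0-K_0^{(L)}).$$
By (9) and $\operatorname{tr}(K+1/T)\lesssim1$, the last trace has mean $\operatorname{tr}_V(K-K^{(L)})+o(1)$. Thus
$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}_VB]\ge c_1\tau/2-2\kappa(1)^2\tau^2/n-m-o(n)\ge c_2n$$
for a constant $c_2>0$, once $c_0$ and then $c$ are small enough.

Hence some deterministic $v\in V$ with $\|v\|_n=1$ has $\mathbb E[\mathbf 1_{\mathcal E}\langle v,Bv\rangle]\ge c_2$. Since $\|B\|\le1$ on $\mathcal E$, we get $\|Bv\|_n\ge c_2/2$ with probability at least $c_2/2$.

Take $y=sv$. GD depends smoothly on $s$ and does not move when $s=0$. So $(f_t-f_t^\infty)/s\to-Bv$ as $s\to0$, for every $\theta_0$. A sufficiently small $s$ proves (a), with $c\le c_2/4$.

(b) With overwhelming probability $\|\theta_0\|\le d^{O(1)}$. Then the first two derivatives of the loss and of $f$ are $d^{O(1)}$ within distance $2\sqrt T$ of $\theta_0$. For large $C$, the descent lemma, Cauchy–Schwarz and induction on the steps give $\|\theta_t-\theta_0\|\le\sqrt T$ for every $y\in\{\pm1\}^n$.

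The predictors in this ball have a $1/d$-net in $\|\cdot\|_n$ of size $\exp(O(md\log d))=\exp(o(n))$. For uniformly random $y$, Hoeffding's inequality and a union bound give $\langle y,f_t\rangle=o(1)$ with probability $1-o(1)$. On the other hand, $K\succeq(c_1/n)I$ gives
$$\langle y,f_t^\infty\rangle\ge1-(1-\eta c_1/n)^t\gtrsim1 .$$
Averaging over $y$ yields a fixed label vector with the required property. ∎
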